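\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\unn}{u_{\textup{nn}}}
\newcommand{\pd}{p_{\textup{d}}}
\newcommand{\vd}{v_{\textup{d}}}
\newcommand{\ug}{\underline{g}}

\title{A Short Proof of Asymptotic Tracking for\\ Non-Parametric Neuro-Adaptive Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the tracking theorem of Verginis, Xu and Topcu for non-parametric neuro-adaptive control. The theorem concerns second-order systems with unknown, locally bounded dynamics, a uniformly positive definite input matrix, and a drift that grows at most linearly once a trained network is in the loop. For a reference that is bounded together with two derivatives, it asserts that the tracking errors vanish and the closed-loop signals stay bounded. The existing proof builds a backstepping Lyapunov function around ideal values of the gains and invokes a nonsmooth LaSalle--Yoshizawa theorem. We instead measure every signal against the sum $\ell$ of the two adaptive gains. One integration gives $\|e_v\|^2+\ell^2\le C\ell^{3/2}$, where $e_v$ is the velocity error. This bounds the closed loop, and convergence follows from monotonicity. The same argument allows any growth exponent below two. Finally, two scalar examples show that the exponent two is not admissible, and that uniform positive definiteness, which the original proof uses but its statement omits, cannot be weakened to pointwise positive definiteness.
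\end{abstract}

\section{Introduction}

A controller learned from offline data seldom comes with a stability guarantee, particularly when the plant differs from those that produced the data. \citet{vxt21} address this by adding to a trained neural network a feedback term with two adaptive gains. Their main result, Theorem~1 of that paper, guarantees asymptotic tracking with bounded signals. The network need not approximate anything accurately. It only has to leave a drift of at most linear growth.

The controller is simple, but its analysis has several layers. The proof splits a cross term between the position and velocity errors with a tuned weight, and derives ideal values of the two gains from that weight. It then forms a Lyapunov function of the tracking and estimation errors, and checks that all indefinite terms cancel. Since the feedback is discontinuous, it concludes with a chain rule for differential inclusions and the nonsmooth LaSalle--Yoshizawa theorem of \citet{fkd13}, which rests in turn on Barb\u{a}lat's lemma.

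\subsection{Contributions and Significance}

This paper proves the theorem without these ingredients, under the hypotheses that the original proof uses (Sections~\ref{sec:prelim} and~\ref{sec:design}). The idea is to compare orders of growth in the total gain $\ell$. The position error is at most of order $\ell^{1/2}$. The unknown dynamics can therefore supply energy of order at most $\ell^{3/2}$, whereas the feedback removes energy of order $\ell^2$. Hence $\ell$ is bounded.

The simplification is twofold. Firstly, the exponents decide the matter, so there are no ideal gains, estimation errors, weights or cross-term cancellations, and no constant has to be tracked. Secondly, the errors converge because bounded monotone functions do, so no invariance principle or uniform continuity is needed. The only result that we take from nonsmooth analysis is the local existence of solutions.

The gap between $3/2$ and $2$ also gives more than the original theorem. With the other hypotheses unchanged, the drift may grow like any power $q<2$ of the state (Corollary~\ref{cor}). The conclusion fails for $q=2$.

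One hypothesis needs correcting. \citet{vxt21} state that the input matrix is positive definite at each point, but their proof treats its least eigenvalue as a positive constant. We assume this uniform bound explicitly. Section~\ref{sec:examples} shows that the theorem is false without it.

\subsection{Related work}

The controller and the theorem are due to \citet{vxt21}, whose analysis follows adaptive backstepping \citep{kkk95}. We know of no other proof of the theorem. A multi-agent version of the controller appears without a stability proof in \citet{vxt21b}. The subsequent work \citet{vxt22} uses one gain per agent and a different condition on the network, and obtains convergence from a set of initial conditions.

Our argument is closest to classical high-gain adaptive stabilization. The device of integrating the energy of the output to obtain an inequality in a monotone gain goes back to \citet{wb84}; see also \citet{il92} and the survey of \citet{bir23}. Discontinuous adaptive feedback for nonlinear plants was studied by \citet{ryan91}. We borrow that device. What we add is its use on the sum of the two gains, together with a pointwise bound on the position error that makes the coupling between the errors a lower-order term. Our last step, that an integrable function with a limit tends to zero, is a familiar substitute for Barb\u{a}lat's lemma \citep[Remark~3]{sun23}.

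\section{Preliminaries and Problem Formulation}\label{sec:prelim}

\subsection{Open-loop trajectory}

In \citet{vxt21}, a planner converts a temporal logic task into a trajectory $\pd:[0,\infty)\to\R^n$. The task enters the theorem only through $\pd$. As in the original proof, $\pd$, $\dot p_{\textup d}$ and $\ddot p_{\textup d}$ are bounded. It is enough that $\dot p_{\textup d}$ be Lipschitz, with $\ddot p_{\textup d}$ defined almost everywhere.

\subsection{Problem Statement}

The plant is
\begin{equation}\label{eq:plant}
\ddot x=f(\bar x,t)+g(\bar x,t)u,\qquad \bar x\coloneqq[x^\top,\dot x^\top]^\top\in\R^{2n},
\end{equation}
where $u\in\R^n$ and $f$, $g$ are unknown. A trained network provides a function $\unn(\bar x,t)\in\R^n$. The maps $f$, $g$, $\unn$ are continuous in $\bar x$ and measurable in $t$, and $f$, $g$ are bounded on $K\times[0,\infty)$ for each compact $K\subset\R^{2n}$.\footnote{This is how we read the boundedness in $t$ assumed by \citet{vxt21}, whose invariance theorem requires a closed-loop field that is locally bounded uniformly in $t$. We use the uniformity in $t$ only to bound $\unn$ and $\ddot x$ at the end of the proof. If the network is Lipschitz, as ReLU networks are, boundedness of $f(0,\cdot)$ already suffices for $\unn$: apply (\ref{eq:unn}) at $\bar x=0$.}

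\begin{assumption}\label{ass:g}
There is a constant $\ug>0$ such that $y^\top g(\bar x,t)y\ge\ug\|y\|^2$ for all $y\in\R^n$, $\bar x\in\R^{2n}$ and $t\ge0$.
\end{assumption}

The objective is to drive the position error $e\coloneqq x-\pd$ to zero with bounded signals.

\section{Main Results}

This section recalls the controller and states the tracking theorem, followed by its extension.

\subsection{Feedback control design}\label{sec:design}

The network is subject to the growth condition of \citet{vxt21}.

\begin{assumption}\label{ass:growth}
There are constants $d,B>0$ such that, for all $\bar x\in\R^{2n}$ and $t\ge0$,
\[
\|f(\bar x,t)+g(\bar x,t)\unn(\bar x,t)\|\le d\|\bar x\|+B.
\]
\end{assumption}

Fix positive constants $k_1,k_2,k_{\ell_1},k_{\ell_2}$. The reference velocity and the velocity error are
\begin{equation}\label{eq:ev}
\vd\coloneqq\dot p_{\textup d}-k_1e,\qquad e_v\coloneqq\dot x-\vd=\dot e+k_1e.
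\end{equation}
Let $\hat e_v\coloneqq e_v/\|e_v\|$ for $e_v\ne0$, and $\hat e_v\coloneqq0$ otherwise. The control policy is
\begin{subequations}\label{eq:policy}
\begin{align}
u&=\unn(\bar x,t)-(k_2+\hat\ell_1)e_v-\hat\ell_2\hat e_v,\label{eq:u}\\
\dot{\hat\ell}_1&=k_{\ell_1}\|e_v\|^2,\qquad \dot{\hat\ell}_2=k_{\ell_2}\|e_v\|,\label{eq:gains}
\end{align}
\end{subequations}
with $\hat\ell_1(0),\hat\ell_2(0)>0$. It does not use $\ug$, $d$ or $B$. As in the original paper, solutions are understood in the sense of Filippov. The proof of the next theorem is given in Appendix~\ref{app}.

\begin{theorem}[\citealp{vxt21}]\label{thm}
Let the plant (\ref{eq:plant}) and the trajectory $\pd$ be as in Section~\ref{sec:prelim}, and let Assumptions~\ref{ass:g} and~\ref{ass:growth} hold. For every initial state, every maximal solution under the policy (\ref{eq:policy}) is defined on $[0,\infty)$ and satisfies
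\[
\lim_{t\to\infty}(e(t),e_v(t))=0.
\]
Moreover, the closed-loop signals $\bar x$, $e$, $e_v$, $\vd$, $\hat\ell_1$, $\hat\ell_2$, $\dot{\hat\ell}_1$, $\dot{\hat\ell}_2$, $u$ and (almost everywhere) $\ddot x$ are bounded.
\end{theorem}

\paragraph{Extension to subquadratic growth.}
The proof leaves room for a weaker condition on the network.

\begin{assumption}\label{ass:sub}
There are constants $d,B>0$ and $q\in[1,2)$ such that, for all $\bar x\in\R^{2n}$ and $t\ge0$,
\[
\|f(\bar x,t)+g(\bar x,t)\unn(\bar x,t)\|\le d\|\bar x\|^q+B.
\]
\end{assumption}

\begin{corollary}\label{cor}
Theorem~\ref{thm} remains true, for the same policy, when Assumption~\ref{ass:sub} replaces Assumption~\ref{ass:growth}.
\end{corollary}

The proof is also in Appendix~\ref{app}.

\section{Examples}\label{sec:examples}

Two examples delimit the assumptions. In both, $n=1$, $\pd=0$, $\unn=0$ and $k_1=k_2=k_{\ell_1}=k_{\ell_2}=1$, so that $e=x$ and $e_v=x+\dot x$.

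We first show that pointwise positivity of $g$ is not enough. Take $f=5x$ and $g=1/(1+x^2)>0$, for which Assumption~\ref{ass:growth} holds. Put
\[
x=\exp(t),\qquad \hat\ell_1=2x^2,\qquad \hat\ell_2=2x.
\]
Then $e_v=2x$, so (\ref{eq:gains}) holds. Also $u=-4x(1+x^2)$, so $f+gu=x=\ddot x$. This is a closed-loop solution whose error is unbounded.

We next show that $q=2$ is not admissible. Take $g=1$ and $f=x+4(x+\dot x)^2$, so that $|f|\le9\|\bar x\|^2+1$. Start from $x=\dot x=\hat\ell_1=\hat\ell_2=1$, where $e_v=2$. As long as $e_v>\max\{\hat\ell_1,\hat\ell_2\}$, we have $e_v>1$ and
\[
\dot e_v=4e_v^2-\hat\ell_1e_v-\hat\ell_2\ge2e_v^2>\max\{\dot{\hat\ell}_1,\dot{\hat\ell}_2\}.
\]
Both differences $e_v-\hat\ell_i$ thus increase, and the condition persists. Hence $\dot e_v\ge2e_v^2$ throughout, and the solution escapes no later than $t=1/4$.

\section{Discussion and Limitations}

Like the original theorem, the results are asymptotic. They give no rate of convergence, so they do not by themselves show that $x$ meets the deadlines of a task that $\pd$ meets. We do not treat the separate unicycle controller of \citet{vxt21}.

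\section{Conclusion and Future Work}

With a uniformly positive definite input matrix and a drift of subquadratic growth, the tracking guarantee follows from comparing two powers of the total gain. It would be useful to know which quadratic drifts, such as the Coriolis terms of a manipulator, have enough structure for the guarantee to survive.

\appendix
\section{Appendix}\label{app}

This appendix proves Theorem~\ref{thm} and Corollary~\ref{cor}.

\subsection*{Solutions}

A differential equation with a measurable, locally bounded right-hand side has a local Filippov solution from every initial state \citep[\S7]{fil88}. A bounded solution on a bounded interval has a bounded derivative, hence a limit at the endpoint, and so can be continued. These facts apply to our closed loop.

By definition, a Filippov solution is locally absolutely continuous, and it obeys each component of the equation at almost every time at which that component is continuous in the state. Thus (\ref{eq:gains}) holds, and (\ref{eq:plant}) with (\ref{eq:u}) holds at almost every time at which $e_v\ne0$. Differential relations below are meant almost everywhere.

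\begin{proof}[Proof of Theorem~\ref{thm}]
Fix a maximal solution on $[0,T)$ and put
\[
r\coloneqq\|e_v\|,\qquad \ell\coloneqq\hat\ell_1+\hat\ell_2.
\]
The letter $C$ denotes positive constants that depend on the data and the initial state, but not on time. By (\ref{eq:gains}), both gains are positive and nondecreasing, and
\begin{equation}\label{eq:basic}
1\le C\ell,\qquad r+r^2\le C\dot\ell,\qquad \int_0^t r^2\,d\tau\le C\ell(t).
\end{equation}

\emph{Step 1: the position error.} Solving $\dot e=-k_1e+e_v$ gives
\begin{equation}\label{eq:filter}
e(t)=\exp(-k_1t)\,e(0)+\int_0^t\exp(-k_1\tau)\,e_v(t-\tau)\,d\tau.
\end{equation}
By the Cauchy--Schwarz inequality and (\ref{eq:basic}), $\|e\|\le C\sqrt\ell$.

\emph{Step 2: boundedness.} Where $e_v\ne0$,
\[
\dot e_v=w-g\,\big((k_2+\hat\ell_1)e_v+\hat\ell_2\hat e_v\big),\qquad
w\coloneqq f+g\unn-\ddot p_{\textup d}+k_1\dot e.
\]
Since $x=\pd+e$ and $\dot e=e_v-k_1e$, Assumption~\ref{ass:growth} gives $\|w\|\le C(1+\|e\|+r)\le C\sqrt\ell\,(1+r)$. Take the inner product of $\dot e_v$ with $2e_v$. Assumption~\ref{ass:g} and (\ref{eq:basic}) yield
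\begin{equation}\label{eq:energy}
\frac{d}{dt}r^2+2\ug\,\big(\hat\ell_1r^2+\hat\ell_2r\big)\;\le\;2r\|w\|\;\le\;C\sqrt\ell\,\dot\ell.
\end{equation}
This also holds where $e_v=0$, since every term then vanishes. By (\ref{eq:gains}), the second term on the left is the derivative of $\ug\,(\hat\ell_1^2/k_{\ell_1}+\hat\ell_2^2/k_{\ell_2})$, a quantity that is at least $\ell^2/C$. Integrating, and absorbing the initial values by $1\le C\ell$, we obtain
\[
r^2+\ell^2\le C\ell^{3/2}.
\]
Hence $\ell$ is bounded. Therefore so are $r$, $e$ and $\bar x$, and $T=\infty$.

\emph{Step 3: convergence.} Now (\ref{eq:energy}) gives $\frac{d}{dt}r^2\le C\dot\ell$. The functions $\ell$ and $C\ell-r^2$ are thus nondecreasing and bounded, so both converge, and so does $r^2$. Its limit is zero, because $r^2$ is integrable by (\ref{eq:basic}). Thus $e_v\to0$, and $e\to0$ by dominated convergence in (\ref{eq:filter}).

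Finally, Assumptions~\ref{ass:g} and~\ref{ass:growth} give
\begin{equation}\label{eq:unn}
\ug\|\unn\|\le\|g\unn\|\le\|f\|+d\|\bar x\|+B,
\end{equation}
so $\unn$ is bounded along the solution. The remaining signals are then bounded by (\ref{eq:plant})--(\ref{eq:policy}).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Step 1 and the first inequality in (\ref{eq:energy}) are unchanged, and now $\|w\|\le C(1+\|e\|^q+r^q)$. Fix $t_1<T$ and let $m\coloneqq\max_{[0,t_1]}(r+\ell)\ge\ell(0)$. The constants below do not depend on $t_1$.

On $[0,t_1]$, Step 1 gives $1+\|e\|^q\le Cm^{q/2}$. Also $r^{q-1}\le Cm^{q/2}$, since $0\le q-1<q/2$. Therefore
\[
2r\|w\|\le Cm^{q/2}(r+r^2)\le Cm^{q/2}\dot\ell.
\]
Integrating as in Step 2 gives $r^2+\ell^2\le Cm^{1+q/2}$ on $[0,t_1]$, and hence $m^2\le Cm^{1+q/2}$. As $q<2$, this bounds $m$ independently of $t_1$. So the solution is bounded, $T=\infty$, and $\frac{d}{dt}r^2\le C\dot\ell$. The rest of the proof of Theorem~\ref{thm} applies, with $\|\bar x\|^q$ in place of $\|\bar x\|$ in (\ref{eq:unn}).
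\end{proof}

\end{document}
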